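# Sensitivity of optimal points: a secant proof and its consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rebeschini and Tatikonda proved that the minimizer of a strongly convex $C^2$ function subject to $Ax=b$ is continuously differentiable in $b\in\operatorname{Im}(A)$, for $A$ of any rank, and they computed its derivative. We give a short proof of this theorem that uses no inverse or implicit function theorem. When the Hessian is replaced by its average along a segment, the formula for the derivative becomes an exact formula for finite differences, and the theorem follows by shrinking the segment. We also revisit their two applications to network flows. Both need a correction, and we give short proofs of corrected statements.

## 1. Introduction

A local algorithm for a constrained problem can succeed only if a change in a few constraints has little effect on distant variables. Rebeschini and Tatikonda (2016), henceforth RT, measure this effect by the derivative of the optimal point with respect to the constraint vector. Their main theorem, on which their other results rest, establishes that this derivative exists, is continuous, and has an explicit form. This paper makes three contributions.

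**1) Sensitivity of optimal points: a secant proof.** In Section 2 we prove the main theorem of RT with its original hypotheses and conclusion. We subtract the optimality conditions at two points, solve the resulting linear equation, and let one point approach the other. Only calculus and linear algebra are used, and nothing in the later sections is needed.

**2) Decay of correlation: a fixed-point proof.** In Section 3 we obtain exponential decay of correlation for min-cost flows by iterating one linear equation. This replaces the analysis of killed walks, hitting times and Green's functions in RT. The rate is the same. The constant must also involve the weighted degrees at the perturbed vertices: with the constant printed in RT the inequality is false (Appendix A.1).

**3) Scale-free algorithms: the boundary condition.** The bias bound of RT for localized gradient descent fails on expanders of large girth (Appendix A.2). In Section 4 we recover their bias and variance bounds on induced subgraphs, for an algorithm with a different boundary condition.

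**Remark (Relation to earlier work).** RT apply Hadamard's global inverse function theorem to the Lagrange system. This requires a change of basis, a Jacobian computation, and a proof of coercivity by cases. Their later paper (Rebeschini and Tatikonda, 2019) uses the same tool, and Brown et al. (2020) quote the result from there. A shorter known route is to remove redundant constraints, apply the local implicit function theorem at each $b$, and solve the differentiated system (Fiacco, 1976; see also Barratt, 2018).

Our proof also avoids that theorem. Convexity already supplies a unique solution, so none has to be constructed, and no regularity of the multipliers is needed. A single linear equation gives both differentiability and the formula. Averaging a derivative along a segment is a classical device, found in proofs of the implicit function theorem and in the secant equation of quasi-Newton methods (Nocedal and Wright, 2006, Section 6.1). Sources for the other ideas are given where they are used. Our counterexamples concern the statements in the 2016 paper.

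**Remark (Notation).** We write $M^+$ for the Moore–Penrose pseudoinverse of $M$, $\|x\|$ for the Euclidean norm, and $\|x\|_F$ for the norm of the restriction $x_F$ of $x$ to an index set $F$. A $C^2$ function $f$ is strongly convex if $\nabla^2f\succeq\alpha I$ everywhere, for some $\alpha>0$.

## 2. Sensitivity of optimal points: a secant proof

Let $f:\mathbb R^{\mathcal V}\to\mathbb R$ be strongly convex and $C^2$, and let $A\in\mathbb R^{\mathcal F\times\mathcal V}$, where $\mathcal V$ and $\mathcal F$ are finite. Since $f$ is strictly convex and tends to infinity at infinity, each $b\in\operatorname{Im}(A)$ determines a unique point
$$x^\star(b):=\arg\min\{f(x):Ax=b\}.$$
At this point the derivative of $f$ vanishes in every direction of $\operatorname{Ker}(A)$, that is,
$$\nabla f(x^\star(b))\in\operatorname{Ker}(A)^\perp=\operatorname{Im}(A^T).\tag{1}$$

**Theorem 1 (Sensitivity; Rebeschini and Tatikonda).** *Set $\Sigma(b):=\nabla^2f(x^\star(b))^{-1}$ and*
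$$D(b):=\Sigma(b)A^T\big(A\Sigma(b)A^T\big)^+.$$
*The map $x^\star$ is continuously differentiable on $\operatorname{Im}(A)$, and every differentiable curve $\varepsilon\mapsto b(\varepsilon)\in\operatorname{Im}(A)$ satisfies*
$$\frac{dx^\star(b(\varepsilon))}{d\varepsilon}=D(b(\varepsilon))\frac{db(\varepsilon)}{d\varepsilon}.$$

**Proof.** For a symmetric positive definite $H$, the symmetric matrix $AH^{-1}A^T$ is zero on $\operatorname{Ker}(A^T)$ and positive definite on the orthogonal complement $\operatorname{Im}(A)$. Its pseudoinverse is therefore its ordinary inverse on the fixed space $\operatorname{Im}(A)$, extended by zero. In particular,
$$R(H):=H^{-1}A^T(AH^{-1}A^T)^+$$
is continuous in $H$.

Fix $b,p\in\operatorname{Im}(A)$ and put
$$x:=x^\star(b),\qquad y:=x^\star(b+p),\qquad H:=\int_0^1\nabla^2f\big(x+s(y-x)\big)\,ds\succeq\alpha I.$$
By (1), there is a vector $h$ with
$$H(y-x)=\nabla f(y)-\nabla f(x)=A^Th.\tag{2}$$
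Discarding its component in $\operatorname{Ker}(A^T)$, we may take $h\in\operatorname{Im}(A)$. Multiplying (2) by $AH^{-1}$ gives $p=AH^{-1}A^Th$. Hence $h=(AH^{-1}A^T)^+p$, and (2) becomes
$$x^\star(b+p)-x^\star(b)=R(H)\,p.\tag{3}$$

Now let $p\to0$. The point $x+A^+p$ is feasible for $b+p$. Thus its cost is at least $f(y)$, and it differs from $y$ by an element of $\operatorname{Ker}(A)$. Strong convexity and (1) give
$$\frac\alpha2\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le f(x+A^+p)-f(x)-\nabla f(x)^TA^+p\longrightarrow0.$$
So $x^\star$ is continuous, $H\to\nabla^2f(x)$, and $R(H)\to D(b)$. By (3),
$$x^\star(b+p)-x^\star(b)=D(b)p+o(\|p\|).$$
The derivative $D(b)=R(\nabla^2f(x^\star(b)))$ is a composition of continuous maps, and the formula along curves is the chain rule. ∎

If $A$ has full row rank, the pseudoinverse is an inverse and $D(b)$ is the Jacobian of $x^\star$ on $\mathbb R^{\mathcal F}$. In any rank, (3) describes finite perturbations exactly, so there is no need to integrate the derivative.

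We next specialize to constraints that come from a graph.

## 3. Decay of correlation: a fixed-point proof

Let $G=(V,E)$ be a finite connected simple graph with at least one edge, and orient its edges. Let $A$ be its incidence matrix, so that $(A^Th)_{(u,v)}=h_u-h_v$ and $\operatorname{Im}(A)$ consists of the vectors with zero sum. In the min-cost flow problem, $f(x)=\sum_ef_e(x_e)$ with each $f_e$ strongly convex and $C^2$.

### 3.1 Potentials far from the perturbation

Given edge weights $w_e>0$, let $W$ be the weighted adjacency matrix, let $d_v:=\sum_uW_{vu}$, and define
$$K:=\operatorname{diag}(d_v),\qquad L:=A\operatorname{diag}(w)A^T=K-W,\qquad P:=K^{-1}W.$$
The matrix $P$ is self-adjoint for the inner product with norm $|h|:=(\sum_vd_vh_v^2)^{1/2}$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and the first eigenspace consists of the constants. Put $\lambda:=\max\{|\lambda_2|,|\lambda_n|\}$.

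For nonempty $U\subseteq V$, let $d_U:=\min_{v\in U}d_v$. Let $k_U$ and $w_U$ be the largest unweighted degree and the largest edge weight in the subgraph induced by $U$. Graph distance is denoted by $\operatorname{dist}$.

The next lemma uses the principle that a polynomial of low degree in a sparse matrix has short range. This principle goes back at least to Demko, Moss and Smith (1984). It is applied to sensitivity by Brown et al. (2020) and Shin et al. (2021), and to Laplacian systems by Andoni et al. (2018).

**Lemma 2 (Tail of the potential).** *Assume $\lambda<1$. Let $p\in\operatorname{Im}(A)$ vanish outside a nonempty set $Z$, and let $r\ge0$ be an integer. There are $h,g\in\mathbb R^V$ such that $A^Th=A^TL^+p$, $g_v=h_v$ whenever $\operatorname{dist}(v,Z)\ge r$, and every subgraph $(U,F)$ satisfies*
$$\|A^Tg\|_F\le\sqrt{\frac{2k_U}{d_Ud_Z}}\;\frac{\lambda^r}{1-\lambda}\,\|p\|.$$

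**Proof.** Obtain $h$ from $L^+p$ by adding a constant so that $\sum_vd_vh_v=0$. Then $|P^th|\le\lambda^t|h|$ for all $t\ge0$. The equation $Lh=p$ reads
$$h=Ph+K^{-1}p,$$
so $(1-\lambda)|h|\le|K^{-1}p|\le\|p\|/\sqrt{d_Z}$.

Take $g:=P^rh$. Iterating the equation gives $h-g=\sum_{0\le t<r}P^tK^{-1}p$, which vanishes at distance at least $r$ from $Z$. Finally,
$$\|A^Tg\|_F^2\le2\sum_{(u,v)\in F}(g_u^2+g_v^2)\le\frac{2k_U}{d_U}|g|^2\le\frac{2k_U}{d_U}\lambda^{2r}|h|^2.\qquad∎$$

### 3.2 The decay bound

For $b\in\operatorname{Im}(A)$, use the weights $w_e(b):=1/f_e''(x^\star(b)_e)$, and write $\lambda(b)$, $d_U(b)$ and $w_U(b)$ for the associated quantities.

**Theorem 3 (Decay of correlation, corrected constant).** *Assume $\bar\lambda:=\sup_b\lambda(b)<1$. Let $b(\varepsilon)$ be a differentiable curve in $\operatorname{Im}(A)$ whose derivative vanishes outside $Z\ne\varnothing$. For every subgraph $(U,F)$ and every $\varepsilon$,*
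$$\Big\|\frac{dx^\star(b(\varepsilon))}{d\varepsilon}\Big\|_F\le C\,\frac{\bar\lambda^{\operatorname{dist}(U,Z)}}{1-\bar\lambda}\Big\|\frac{db(\varepsilon)}{d\varepsilon}\Big\|_Z,\qquad C:=\sup_b\frac{\sqrt{2k_U}\;w_U(b)}{\sqrt{d_U(b)\,d_Z(b)}}.$$

**Proof.** Put $p:=db(\varepsilon)/d\varepsilon$ and use the weights at $b(\varepsilon)$. By Theorem 1, the derivative of the optimal flow is $\operatorname{diag}(w)A^TL^+p$. Apply Lemma 2 with $r=\operatorname{dist}(U,Z)$. On $F$ we have $A^TL^+p=A^Tg$ and $w_e\le w_U$, which gives the bound. ∎

RT state this bound with $d_U(b)$ in place of $\sqrt{d_U(b)d_Z(b)}$. Their version follows whenever $d_Z(b)\ge d_U(b)$ for all $b$. In the setting of the next section, where RT apply the bound, both constants are at most the number $c$ defined below.

## 4. Scale-free algorithms: the boundary condition

Assume now that $\alpha\le f_e''\le\beta$ for every edge, and set $Q:=\beta/\alpha$. Let $k_-$ and $k_+$ be the smallest and largest degrees of $G$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of its unweighted adjacency matrix $B$. As in RT, put
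$$\mu:=\max\{|\mu_2|,|\mu_n|\},\qquad\rho:=\frac{Q(k_++\mu)}{k_-}-1,\qquad c:=\frac{Q\sqrt{2k_+}}{k_-}.$$
We know $x:=x^\star(b)$ and wish to approximate $y:=x^\star(b+p)$, where $p\in\operatorname{Im}(A)$ vanishes outside $Z\neq\varnothing$. We may change only the edges of an induced subgraph $G'=(V',E')$ with $Z\subseteq V'$.

### 4.1 Gradient descent with frozen prices

Let $\Delta$ be the set of vertices of $V'$ with a neighbor outside $V'$, and let $S:=V'\setminus\Delta$. RT impose flow conservation on all of $V'$. We impose it only on $S$, and on $\Delta$ we freeze the Lagrange multipliers instead. Dual boundary data of this kind are used in overlapping Schwarz methods (Shin et al., 2020). Concretely, define
$$X:=\{u:\ u_{E\setminus E'}=x_{E\setminus E'},\ (Au)_S=(b+p)_S\},\qquad\tilde f(u):=f(u)-\nabla f(x)^Tu.$$
Every edge meeting $S$ lies in $E'$, so $X$ contains the vector equal to $y$ on $E'$ and to $x$ elsewhere. Let $z$ minimize $\tilde f$ on $X$. With $\Pi_X$ the orthogonal projection onto $X$, the algorithm is
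$$z_0:=x,\qquad z_{t+1}:=\Pi_X\big(z_t-\beta^{-1}\nabla\tilde f(z_t)\big).$$
Its output need not conserve flow exactly on $\Delta$. Appendix A.2 shows that exact conservation is in general incompatible with a small error.

### 4.2 Error analysis: bias and variance

**Theorem 4 (Error with frozen prices).** *If $\rho<1$ and $G'\ne G$, then*
$$\|y-z\|\le c\,\frac{\rho^{\operatorname{dist}(\Delta,Z)}}{1-\rho}\|p\|,\qquad\|z-z_t\|\le c\,\frac{e^{-t/Q}}{1-\rho}\|p\|.$$
*If $\rho<1$ and $G'=G$, then $z=y$ and the second bound still holds.*

These bounds are at least as strong as those stated in RT for their algorithm. The bias estimate follows the orthogonality argument of Céa (1964).

**Proof.** *Spectrum.* We first show that $\lambda\le\rho$ for any weights in $[1/\beta,1/\alpha]$. The quotient $v^TLv/v^TKv$ lies between $1/(Qk_+)$ and $Q/k_-$ times $v^TAA^Tv/v^Tv$. Moreover, $k_-I-B\preceq AA^T\preceq k_+I-B$. The min–max principle gives
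$$1-\lambda_n\le\frac{Q(k_++\mu)}{k_-}=1+\rho,\qquad1-\lambda_2\ge\frac{k_--\mu}{Qk_+}.$$
With $s:=Qk_+/k_-\ge1$, the second inequality yields
$$\lambda_2\le1-\frac1s+\frac{\mu}{Qk_+}\le s-1+\frac{Q\mu}{k_-}=\rho.$$
Thus $\lambda=\max\{\lambda_2,-\lambda_n\}\le\rho$.

*Optimality.* There is a vector $\varphi$ supported in $S$ with
$$\nabla f(z)-\nabla f(x)=A^T\varphi.\tag{4}$$
On $E'$ this is the first-order condition for $z$, and off $E'$ both sides vanish.

*Bias.* If $G'=G$, then $\tilde f-f$ is constant on $X$ by (1), so $z=y$. Otherwise let $r:=\operatorname{dist}(\Delta,Z)$. The matrix $H$ in (2) is diagonal with entries in $[\alpha,\beta]$. Take $h,g$ from Lemma 2 with weights $1/H_{ee}$, so that $\nabla f(y)-\nabla f(x)=A^Th$.

Every vertex outside $S$ is at distance at least $r$ from $Z$. Hence $h-g-\varphi$ is supported in $S$, where $A(y-z)$ vanishes. By strong convexity and (4),
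$$\alpha\|y-z\|^2\le(h-\varphi)^TA(y-z)=g^TA(y-z)\le\|A^Tg\|\,\|y-z\|.$$
Lemma 2 with $(U,F)=(V,E)$ and $d_v\ge k_-/\beta$ gives the first bound.

*Variance.* On $S$ we have $A(z-x)=p=AA^+p$. Therefore (4) gives
$$\alpha\|z-x\|^2\le\varphi^TA(z-x)=(A^T\varphi)^TA^+p\le\beta\|z-x\|\,\|A^+p\|.$$
Unit weights give the same $P$ as constant weights $1/\beta$, and $A^+=A^T(AA^T)^+$. So Lemma 2 with $r=0$ yields
$$\|z-x\|\le Q\|A^+p\|\le\frac{c}{1-\rho}\|p\|.$$
The iteration fixes $z$. It is $(1-1/Q)$-Lipschitz, because $\Pi_X$ is nonexpansive and $0\preceq I-\beta^{-1}\nabla^2\tilde f\preceq(1-1/Q)I$. The second bound follows. ∎

For bounded degrees and $\rho$ bounded away from $1$, accuracy $\delta<\|p\|/2$ is thus reached with a radius around $Z$ and a number of iterations that are both $O(\log(\|p\|/\delta))$, independently of $|V|$.

## Appendix A. Two counterexamples

### A.1 The constant in the decay bound

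Take a triangle with unit weights, and attach two paths of length four at one of its vertices $o$. On each path, give the $i$-th edge from $o$ the weight $\theta^i$, where $0<\theta<1$. Let $f_e(t)=t^2/(2w_e)$, so that the weights do not depend on $b$.

Let $Z$ consist of the two leaves. Let $b(\varepsilon)=\varepsilon p$, where $p$ is $1$ at one leaf, $-1$ at the other, and zero elsewhere. Let $(U,F)$ be the first edge of one path. This edge is a bridge separating the leaves, so the derivative of its flow has absolute value $1$.

Here $\operatorname{dist}(U,Z)=3$, $\|p\|=\sqrt2$, and the constant of RT is $\sqrt2\,w_U/d_U\le\sqrt2$. Their inequality would imply
$$1\le\frac{2\lambda^3}{1-\lambda}.$$
As $\theta\to0$, the matrix $P$ converges to that of a walk which moves deterministically along each path toward $o$ and then performs simple random walk on the triangle. The limit is block triangular, with eigenvalues $1,-\frac12,-\frac12$ and eight zeros. Hence $\lambda\to\frac12$ and the right side tends to $\frac12$. The inequality fails for small $\theta$.

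### A.2 Freezing flows while keeping all constraints

The algorithm of RT produces flows that satisfy $Au=b+p$ and agree with $x^\star(b)$ off $E'$. For $\rho<1$, they claim that its limit $u$ satisfies
$$\|x^\star(b+p)-u\|\le c\big(1+c\sqrt{k_+-1}\big)\frac{\rho^{\operatorname{dist}(\Delta,Z)}}{(1-\rho)^2}\|p\|.\tag{5}$$

Lubotzky, Phillips and Sarnak (1988) construct connected nonbipartite $14$-regular graphs of arbitrarily large girth with $\mu\le2\sqrt{13}<8$. Given $r\ge1$, take one of girth greater than $2r+1$. Set $f_e(t)=t^2/2$ and $b=0$, so that $Q=1$ and $\rho<4/7$. Let $p$ be $1$ and $-1$ at the two ends of an edge and zero elsewhere, and let $Z$ be its support. Then
$$\|x^\star(p)\|^2=p^T(AA^T)^+p\le\frac2{14-\mu}<\frac13.$$

Let $G'$ be induced by the ball of radius $r$ around one vertex of $Z$. It is a tree, so the only solution of $Au=p$ supported in $E'$ is the unit flow on the chosen edge. The left side of (5) therefore exceeds $1-1/\sqrt3$ for every $r$. The right side tends to zero, since $\operatorname{dist}(\Delta,Z)\ge r-1$.

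The step that fails in RT is the eigenvalue interlacing proposition, whose proof bounds degrees in $G'$ from below by the minimum degree of $G$. The example is a finite version of the difference between free and wired currents on a regular tree (Lyons and Peres, 2016, Chapter 9).
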